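# Reusing Macro-actions to Re-solve Markov Decision Processes in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the work needed to re-solve a Markov decision process (MDP) after a local change. Macro-actions were proposed for this purpose, but general-purpose macro sets with quality guarantees grow exponentially with the periphery of a region, and sublinear updating is conditionally impossible for arbitrary MDPs. We show that polylogarithmic time suffices for stochastic navigation. Our result covers every maze in which the agent can reach a neighboring cell in bounded expected time, with arbitrary walls, bounded rewards and any discount factor. After nearly linear preprocessing, each of an unlimited sequence of local changes to rewards or noise is absorbed, and a near-optimal policy is returned, in time polylogarithmic in both the number of states and the horizon. Any $f$ states may also behave arbitrarily, as goals, traps or new walls, at a cost polynomial in $f$. Finally, we show that under the Orthogonal Vectors hypothesis neither the approximation nor the ability to steer can be given up.

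## 1 Introduction

An agent rarely has to solve just one MDP. Its goal moves, a floor becomes slippery, or a door is locked. Such a change touches a few states, yet it can alter the optimal policy everywhere. One would like to absorb it with far less work than a pass over the state space.

Hauskrecht, Meuleau, Kaelbling, Dean and Boutilier [6] made this the main purpose of hierarchical planning. They divide the state space into regions and compute macro-actions for each region off-line. After a revision they solve a *hybrid MDP*, which uses primitive actions in the revised region and macros elsewhere. Two obstacles keep this scheme from being provably fast. Their coverage technique, which guarantees solution quality, generates a number of macros exponential in the number of exits. The hybrid MDP also retains all peripheral states, so on an open grid of $n$ cells it has $\Omega(n^{2/3})$ states for every choice of square regions.

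Later work has reduced these costs in practice. Parr [11] and Watanabe et al. [14] generate macros only where the current set is inadequate. Lane and Kaelbling [8] treat go-to-location macros as deterministic actions. Isaza et al. [7] stack such abstractions. They observe that $\log n$ levels might give logarithmic planning time, but that quality may then be hard to guarantee. In the other direction, Papadimitriou and Peng [10] prove under the Strong Exponential Time Hypothesis (SETH) that approximately updating the value of a general MDP takes time nearly linear in the number of states. Local lookahead avoids the dependence on $n$, but its cost is polynomial in the horizon, which must be long enough for the agent to reach its goal.

In this paper we give a hybrid MDP that is provably near-optimal, has polylogarithmic size, and can be maintained in polylogarithmic time. It applies to noisy mazes of the kind studied in [6], with no restriction on the width of doors or the shape of rooms. To our knowledge, no earlier guarantee for these problems is sublinear in the number of states and polylogarithmic in the horizon.

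The closest results concern deterministic shortest paths in undirected planar graphs. Abraham et al. [1] maintain approximate distances in polylogarithmic time while edge weights change by bounded factors. Abraham, Chechik and Gavoille [2] handle a few deleted vertices, and Filtser et al. [5] maintain planar emulators under insertions and deletions. We borrow from this literature the use of shortest paths as separators [9] and of evenly spaced portals along them [13]. Its theorems do not apply directly. A policy does not follow a path, our macros form a graph that is neither planar nor symmetric, and with general discounted rewards there may be no destination at all.

Section 2 gives the model and the main theorem. In Section 3 we show that macros of constant length, each aimed at a single state, are almost as good as arbitrary policies. Section 4 assembles them into a hierarchy of macro sets, and Section 5 shows that this hierarchy yields a small hybrid MDP and is cheap to repair. Section 6 proves two lower bounds.

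## 2 A Model of Local Revision

### 2.1 Markov Decision Processes on a Map

An MDP $M=\langle S,A,P,c\rangle$ has $n\ge3$ states, transition probabilities $P(x,a,y)$ and costs $c(x,a)\in[0,1]$. Any bounded reward function can be rescaled to this form. The discount factor is $\beta\in(0,1)$, and $H=1/(1-\beta)$ is the *horizon*. Policies may depend on history. The expected discounted cost of $\pi$ is $V^\pi$, and $V^*=\min_\pi V^\pi\le H$.

**Definition 1** *A* map *is a connected planar graph $\Gamma$ on $S$, with graph distance $\rho$, whose balls satisfy $|B(x,r)|\le gr^2$ for all $r\ge1$. An MDP is $K$-steerable on $\Gamma$, for an integer $K\geq 1$, if:*

*(i) $P(x,a,y)>0$ implies $\rho(x,y)\le K$; and*

*(ii) for any adjacent $x$ and $y$, some policy leads from $x$ to $y$ in at most $K$ expected steps.*

We treat $g$ as a constant. Every connected subgraph of the square grid is a map with $g=5$, however its walls are arranged. Suppose that a move in such a maze succeeds with probability at least $\frac12+\gamma$, and that the agent otherwise stays put or slips to another neighbor. The distance to a target can then be made to drift down at rate $2\gamma$, so the maze is $\lceil 1/(2\gamma)\rceil$-steerable.

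The transition graph itself need not be planar. Diagonal moves are allowed, and a bounded number of headings can be represented by attaching leaves to each cell.

### 2.2 Revisions and Queries

Goals and traps violate steerability, so we treat them separately.

**Definition 2** *An* instance *consists of a $K$-steerable MDP $M$ on $\Gamma$ and a set $F$ of $f$* defects. *At each $x\in F$ the costs and transitions of $M$ are overridden arbitrarily, with costs in $[0,1]$ and successors in $B(x,K)\cup F$. The resulting MDP is $\overline M$. A* revision *at a state $u$ changes the data of $M$ at $u$, or adds, alters or removes an override at $u$, and is required to leave a valid instance.*

A goal or a trap is one defect. A new wall, a one-way door, or an elevator between distant cells takes a bounded number of defects. Changes that keep $M$ steerable, which include all changes of cost, create no defects and may accumulate without limit.

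From now on, values refer to $\overline M$. Let $V^\varepsilon$ be the optimal value function when every step taken outside $F$ costs an extra $\varepsilon$. We count arithmetic operations at unit cost.

**Theorem 1** *Let $0<\varepsilon\le\frac12$ and $L=K|A|\varepsilon^{-1}\log(nH)$. Given a $K$-steerable MDP and its map, a deterministic data structure can be built in time $nL^{O(1)}$ that supports any sequence of the following operations, each in worst-case time $((f+1)L)^{O(1)}$:*

- *perform a revision;*
- *given a state $s$, return a number $\hat V$ and a policy $\pi$ for $\overline M$ with*
$$V^\pi(s)\le\hat V\le V^\varepsilon(s)+2\varepsilon .$$

*Until the next operation, $\pi$ selects each of its actions within the same time bound.*

For arbitrary costs this gives the customary guarantee $V^\pi(s)\le V^*(s)+3\varepsilon H$. For goal-directed problems it gives more. If all costs outside $F$ are at least $c_0>0$ and $s\notin F$, then
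$$V^\pi(s)\le(1+3\varepsilon/c_0)\,V^*(s),$$
however long the horizon is.

We call a quantity *small* if it is at most $((f+1)L)^{O(1)}$.

### 2.3 Macro-actions and their Models

Our macros are options in the sense of Sutton, Precup and Singh [12]. Unlike those of [6], they may use memory and need not stop at the edge of a region.

**Definition 3** *A* macro from $x$ to $y$ *is a policy started at $x$, together with a stopping time $\tau\le\infty$ such that the state is $y$ whenever it stops. It has* model $(w,q)$ *if its expected discounted cost before $\tau$ is at most $w$ and $E\beta^\tau\le q$. A macro to the symbol $\bot$ may stop at any state.*

Running a macro with model $(w_1,q_1)$ and then one with model $(w_2,q_2)$ gives a macro with model $(w_1+q_1w_2,\;q_1q_2)$.

## 3 Construction and Quality of Local Macros

Let $\ell$ be the least positive integer such that
$$(K+1)K\sqrt{2\ell\ln(gK^2\ell^2)}\le\varepsilon\ell/4. \tag{1}$$
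It is polynomial in $K/\varepsilon$. Put
$$\kappa=K+1,\qquad \lambda=K\ell,\qquad b=\beta^\ell,\qquad R=\lceil 8K^4\ln(2H)\rceil .$$

If $H<\ell$, Theorem 1 is immediate. We answer a query by backward induction over $\lceil H\ln(H/\varepsilon)\rceil$ steps, which involves a small number of states and has error at most $\varepsilon$. We therefore assume $H\ge\ell$, in which case
$$\ell/2\le H(1-b)\le\ell. \tag{2}$$

We classify states by their distance from the defects. A state $x$ is

- *clear* if $\rho(x,F)>KR$;
- *open* if $\rho(x,F)>KR+2\lambda$;
- a *terminal* if $\rho(x,F)\le KR+2\lambda+K$.

The set $Z$ of terminals is small. It contains all states that are not open, and all their successors. Every non-terminal is open, and every open state is clear.

### 3.1 Steering

**Lemma 1** *If $x$ is clear and $y$ is adjacent to $x$, there is a macro from $x$ to $y$ with model $(\kappa,1)$, computable in small time.*

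**Proof.** Let $\eta(z)$ be the least expected time to reach $y$ from $z$ in $M$. By (ii), $\eta(x)\le K$ and $\eta$ is $K$-Lipschitz with respect to $\rho$. Run a policy that attains $\eta$, and let $\tau$ be its hitting time. Then $\eta(s_{t\wedge\tau})+t\wedge\tau$ is a martingale. By (i), each increment lies conditionally in an interval of length $2K^2$. If $\tau>R$, the martingale has risen by at least $R-K\ge R/2$ at time $R$. The Azuma–Hoeffding inequality gives
$$\Pr(\tau>R)\le e^{-R/(8K^4)}\le 1/H .$$

Hence the minimum of $E[\tau\wedge R]+H\Pr(\tau>R)$ over all policies is at most $K+1$. Backward induction in $B(x,KR)$, which contains no defect, finds a minimizer. The macro follows it, and acts arbitrarily forever if $y$ has not been reached after $R$ steps. ∎

It follows that the agent can *steer* along any path of $m$ edges through clear states, with model $(\kappa m,1)$.

### 3.2 Block Macros

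Steering costs up to $\kappa$ per edge, which is too much to use all the time. We use it only for corrections.

Fix an open state $u$ and a target $v\in B(u,\lambda)$. For $x\in B(u,\lambda)$ define $W_0^v(x)=\kappa\rho(x,v)$ and
$$W^v_{t+1}(x)=\min_{y\in B(u,\lambda-K),\;a\in A}\Big\{\kappa\rho(x,y)+c(y,a)+\beta\sum_zP(y,a,z)W^v_t(z)\Big\}.$$
Put $w(u,v)=W^v_\ell(u)$. This number is computable in small time.

The recursion describes a *block macro*. It takes $\ell$ primitive actions, steers to the minimizing $y$ before each of them, and finally steers to $v$. Shortest paths between states of $B(u,\lambda)$ stay in $B(u,2\lambda)$, where all states are clear. By induction on $t$, the block macro has model $(w(u,v),b)$.

Each $W_t^v$ is $\kappa$-Lipschitz. Taking $y=u$ gives $W^v_{t+1}(u)\le1+\kappa K+W^v_t(u)$, and so
$$0\le w(u,v)\le\omega:=3\kappa\lambda .$$

A general policy can wait to see where the noise takes it, whereas a block macro names its target in advance. The next lemma shows that this commitment costs little. Its proof uses the maximal inequality familiar from prediction with expert advice [3], and its square-root rate parallels that of vanishing viscosity [4].

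**Lemma 2** *Let $u$ be open. For every policy started at $u$ and every $\Phi:S\to\mathbb R$,*
$$\min_{v\in B(u,\lambda)}\{w(u,v)+b\Phi(v)\}\le E\Big[\sum_{t<\ell}\beta^tc(s_t,a_t)+b\Phi(s_\ell)\Big]+\frac{\varepsilon\ell}4 .$$

**Proof.** For $t<\ell$ we have $s_t\in B(u,\lambda-K)$, so $(y,a)=(s_t,a_t)$ is a candidate in the recursion. Writing $E_t$ for expectation given the history through $a_t$, we get
$$W^v_{\ell-t}(s_t)\le c(s_t,a_t)+\beta E_tW^v_{\ell-t-1}(s_{t+1}).$$
Multiply by $\beta^t$ and sum. On every trajectory, and for all $v$ at once,
$$w(u,v)\le\sum_{t<\ell}\beta^tc(s_t,a_t)+b\kappa\rho(s_\ell,v)+N_v,$$
where
$$N_v=\sum_{t<\ell}\beta^{t+1}\big(E_tW^v_{\ell-t-1}(s_{t+1})-W^v_{\ell-t-1}(s_{t+1})\big).$$

Each $N_v$ is a sum of $\ell$ martingale differences, each lying conditionally in an interval of length $2\kappa K$. Hoeffding's lemma gives $Ee^{\xi N_v}\le e^{\xi^2\ell\kappa^2K^2/2}$ for all $\xi$. There are at most $g\lambda^2$ targets, so
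$$E\max_vN_v\le\kappa K\sqrt{2\ell\ln(g\lambda^2)}\le\varepsilon\ell/4$$
by (1). Now set $v=s_\ell$ in the pathwise inequality, add $b\Phi(s_\ell)$, and take expectations. ∎

### 3.3 Walks

For every open $u$ and $v\in B(u,\lambda)$ we have an *arc* $(u,v)$ of weight $w(u,v)$. We add an arc $(u,\bot)$ of weight $w(u,\bot)=H(1-b)$, realized by $\ell$ arbitrary actions. No arc leaves $\bot$.

A *walk* is a sequence $x_0,\dots,x_t$, with $t\ge1$, in which consecutive elements are joined by arcs. Its *duration* is $t$, its *cost* is $w=\sum_{i<t}b^iw(x_i,x_{i+1})$, and its *transfer map* is $\Phi\mapsto w+b^t\Phi$.

Let $\Omega=\omega/(1-b)$. All weights lie in $[0,\omega]$, so every transfer map sends $[0,\Omega]$ into itself. By (2), $\Omega\ge2H$. Define
$$t^*=\lceil (H/\ell)\ln(H/\varepsilon)\rceil,\qquad \Lambda=2+2\ln(H/\varepsilon).$$
Let $U(x)=V^\varepsilon(x)+\varepsilon$ for $x\in Z$, and let $U(\bot)=H$. Then $0\le U\le2H$.

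**Lemma 3** *From every open terminal $x$ there is a walk to some $y\in Z\cup\{\bot\}$, of duration $t\le t^*+1$ and cost $w$, such that*
$$w+b^tU(y)\le U(x)-\frac{\varepsilon\ell}{8\Lambda}\,t .$$

**Proof.** Apply Lemma 2 at an open state $u$, with $\Phi=V^\varepsilon$ and a policy attaining $V^\varepsilon$. In its first $\ell$ steps this policy meets no defect, so it pays a surcharge of $\varepsilon H(1-b)\ge\varepsilon\ell/2$. Hence some arc $(u,v)$, with $v\ne\bot$, satisfies
$$w(u,v)+bV^\varepsilon(v)\le V^\varepsilon(u)-\varepsilon\ell/4 .$$
Starting from $x$, follow such arcs until one of them ends at a terminal or $t^*$ of them have been used. This is possible because non-terminals are open. If $m$ arcs are used, ending at $z$ with cost $w'$, then
$$w'+b^mV^\varepsilon(z)\le V^\varepsilon(x)-\frac{\varepsilon\ell}4\sum_{i<m}b^i .$$

We have $b^{t^*}\le\varepsilon/H\le\frac12$ and $(1-b)t^*\le\Lambda/2$. The average $\frac1m\sum_{i<m}b^i$ is nonincreasing in $m$, so it is at least $1/\Lambda$ for all $m\le t^*$.

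If $z$ is a terminal, we are done. Otherwise $m=t^*$, and we append the arc $(z,\bot)$. Then $w+b^tH=w'+b^{t^*}H\le w'+\varepsilon$ and $t\le2m$, which again gives the claim. ∎

Lemma 3 leaves a slack proportional to the duration of the walk. The next section spends this slack on compression.

## 4 A Hierarchy of Macro Sets

### 4.1 Regions

The decomposition depends only on $\Gamma$ and is never revised. Embed $\Gamma$ in the plane and triangulate each face in a zigzag pattern, allowing loops and parallel edges. Each corner receives at most two diagonals, so each state is a vertex of at most $3g$ triangles. Assign each state to one of these.

Fix a breadth-first tree of $\Gamma$, and let $\mathrm{dep}(x)$ be the depth of $x$ in it. A tree path is *vertical* if it descends from a state to one of its descendants.

By planar duality, the edges of the triangulation outside this tree form a spanning tree on the triangles, of degree at most three. Any such tree with at least two nodes has an edge whose removal leaves at most $3/4$ of the nodes on each side. Splitting recursively gives a binary hierarchy of *regions*, of height $h=O(\log n)$, whose leaves are single triangles. Let $S_D$ be the set of states assigned to the triangles of region $D$.

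A state is on the *boundary* of $D$ if it is a vertex both of a triangle in $D$ and of a triangle outside $D$. We will use the following observation.

$(*)$ *A path of $\Gamma$ from a vertex of a triangle in $D$ to a vertex of a triangle outside $D$ meets the boundary of $D$.*

To see this, list the first triangle, then a triangle containing each edge of the path in turn, then the last triangle. Consecutive triangles in this list share a state of the path.

**Lemma 4** *The boundary of a region is a union of at most $4h$ vertical paths.*

**Proof.** The boundary consists of the endpoints of the edges that have a triangle of $D$ on exactly one side. These edges have even degree at every state. Those outside the breadth-first tree were cut when ancestors of $D$ were split, so there are at most $h$ of them. The others therefore form a forest with at most $2h$ vertices of odd degree. Such a forest is a union of at most $h$ tree paths, and thus of $2h$ vertical paths. Add the endpoints of the non-tree edges as trivial paths. ∎

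The *seams* of a non-leaf region are the at most $8h$ paths that make up the boundaries of its two children. The seams of a leaf are its vertices. In both cases the boundary of $D$ lies on the seams of $D$, and the seams consist of vertices of triangles of $D$.

Let $N_D$ be the set of states within distance $\lambda$ of a seam of $D$, and let
$$Y_D=N_D\cup(Z\cap S_D)\cup\{\bot\}.$$
A *$D$-walk* is a walk with $x_0,\dots,x_{t-1}\in S_D$ and $x_0,x_t\in Y_D$.

**Lemma 5** *For every $D$-walk of duration $t\ge2$ there are indices $i\le t/2<k$ with $x_i,x_k\in Y_D$, such that either $k=i+1$, or $x_i,\dots,x_k$ is a $D'$-walk for a child $D'$ of $D$.*

**Proof.** Let $i$ be the last index at most $t/2$ with $x_i\in Y_D$, and let $k$ be the next index with $x_k\in Y_D$. Suppose $k>i+1$. Then $D$ is not a leaf, since a leaf has $S_D\subseteq N_D$. Let $D'$ be the child with $x_{i+1}\in S_{D'}$.

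If $x\in S_{D'}\setminus N_D$, then $(*)$ shows that $B(x,\lambda)\subseteq S_{D'}$. Applying this to $x_{i+1},\dots,x_{k-1}$ in turn, we find that all of $x_i,\dots,x_k$ other than $\bot$ lie in $S_{D'}$.

It remains to place the two ends in $Y_{D'}$. This is clear for $\bot$ and for terminals. Any other end $x$ lies in $N_D$, so it is within $\lambda$ of the boundary of $D'$ or of its sibling. In either case it is within $\lambda$ of a vertex of a triangle outside $D'$. By $(*)$ it is within $\lambda$ of the boundary of $D'$, so $x\in N_{D'}$. ∎

### 4.2 Grouping Peripheral States

The set $Y_D$ can be large. But a macro that lasts $2^j$ blocks can afford to steer a distance proportional to $2^j$ at each end, so it need not distinguish nearby states.

We use *scales* $j=0,\dots,j^*$, where $j^*=\lceil\log_2(t^*+1)\rceil$. Let $k^*=h+j^*$, and let $\delta$ be the largest power of $\frac12$ such that
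$$\delta\le\frac{\varepsilon}{560\,\kappa Kk^*\Lambda}. \tag{3}$$

For every $x\in N_D$, fix a seam of $D$ and an *anchor* on that seam within distance $\lambda$ of $x$. For each level $i\ge1$, cut each seam into *spines* according to the value of $\lfloor\mathrm{dep}/(2^i\lambda)\rfloor$. The states anchored on one spine, if there are any, form a *cluster* of level $i$. The clusters of level $0$ are the singletons of $N_D$. The clusters are nested, and they never change.

A cluster of positive level is *spoiled* if a terminal lies within $\lambda$ of its spine. The parent of a spoiled cluster is also spoiled.

**Definition 4** *Let $i_j=\max\{0,\log_2(\delta2^j)-1\}$. The* $j$-ports *of $D$ are the maximal unspoiled clusters of level at most $i_j$, together with the singletons of $Y_D\setminus N_D$.*

The $j$-ports partition $Y_D$, and each terminal in $Y_D$ forms a port by itself. Two states of an unspoiled cluster of level $i\ge1$ are connected through their anchors and the spine. This path contains no terminal and has length at most $(2^i+2)\lambda\le2^{i+1}\lambda$. Therefore:

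$(**)$ *Any two states of a $j$-port are within distance $\lambda\delta2^j$, and are joined by a steering macro with model $(\kappa\lambda\delta2^j,1)$.*

For a port $I\neq\{\bot\}$, let $\mathrm{dep}(I)$ be the depth of a fixed member.

**Lemma 6** *If $q\ge1$ is small, then the $j$-ports of $D$ whose depth lies in a given interval of length $q\lambda2^j$ are small in number and can be listed in small time.*

**Proof.** We first count the relevant clusters of level $i_j$. Seams are vertical, so each has at most one state of any depth. If $i_j\ge1$, the seams are cut at intervals of $\lambda\delta2^j/2$, which gives $O(qh/\delta)$ clusters. If $i_j=0$, then $2^j<4/\delta$. There are then $O(qh\lambda/\delta)$ relevant anchors, each serving at most $g\lambda^2$ states.

Every other port is a terminal or a child of a spoiled cluster. Each level has at most $8hg\lambda^2|Z|$ spoiled clusters, and each of these has at most $2g\lambda^3$ children. To list the ports, descend from level $i_j$ through the spoiled clusters. ∎

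### 4.3 Macro Tables

For each region $D$ and scale $j$ we keep a table $(D,j)$ of *entries* $E(I,J,T)\in[0,\infty]$. The indices range as follows:

- $I\ne\{\bot\}$ and $J$ are $j$-ports of $D$;
- either $J=\{\bot\}$ or $|\mathrm{dep}(I)-\mathrm{dep}(J)|\le2\lambda2^j$;
- the *nominal duration* $T$ is a multiple of $\max\{1,\delta2^j\}$ in $[0,2^j]$.

At scale $0$ all ports are singletons. We set $E(\{x\},\{y\},1)=w(x,y)$ if $x\in S_D$ and $(x,y)$ is an arc. All other entries at this scale are infinite.

At scale $j\ge1$, a *chain* for $(I,J,T)$ is a sequence of $m\in\{1,2,3\}$ entries $E_r=E(I_r,J_r,T_r)$. Each is taken from table $(D,j-1)$ or from table $(D',j)$ for a child $D'$. We require that $I\cap I_1$, each $J_r\cap I_{r+1}$, and $J_m\cap J$ be nonempty, and that $\sum_rT_r\ge T$. Then
$$E(I,J,T)=2\kappa\lambda\delta2^j+\min_{\text{chains}}\;\sum_{r=1}^mb^{T_1+\dots+T_{r-1}}E_r . \tag{4}$$
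We store a minimizing chain with each finite entry.

The *rank* of table $(D,j)$ is $j$ plus the height of $D$ in the hierarchy. It is at most $k^*$, and (4) refers only to tables of lower rank.

**Lemma 7** *If $E(I,J,T)$ is finite, then for all $x\in I$ and $y\in J$ there is a macro from $x$ to $y$ with model $(E(I,J,T),\,b^{\max\{T,1\}})$.*

**Proof.** We use induction on rank. At scale $0$, take the macro of the arc. Otherwise, steer from $x$ to a state of $I\cap I_1$, run the macros of the chain through states of the successive intersections, and steer from $J_m\cap J$ to $y$. By $(**)$, the two steering phases cost at most the first term of (4). The total discount is at most $\prod_rb^{\max\{T_r,1\}}\le b^{\max\{T,1\}}$. ∎

### 4.4 Quality of the Tables

Consider a walk from $x_0$ to $x_t$ with cost $w$. An entry $E(I,J,T)$ *represents it with error $e$* if $x_0\in I$, $x_t\in J$, $T\le t$, and
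$$E(I,J,T)+b^T\Phi\le w+b^t\Phi+e\qquad\text{for all }\Phi\in[0,\Omega].$$
Put $\theta=5\kappa\lambda\delta$.

**Lemma 8** *Let $j\ge1$. Suppose that a $D$-walk of duration $t\le2^j$ is cut into at most three walks, which are represented with errors $e_r$ in table $(D,j-1)$ or in the scale-$j$ tables of children of $D$. Then it is represented in table $(D,j)$ with error $\sum_re_r+\theta2^j$.*

**Proof.** Let $I$ and $J$ be the $j$-ports containing the ends of the walk. If $J\ne\{\bot\}$, their depths differ by at most $\lambda t+2\lambda\delta2^j\le2\lambda2^j$. Round $\sum_rT_r$ down to a nominal duration $T$. It decreases by at most $\delta2^j$, and the given entries form a chain for $(I,J,T)$.

The maps $\Phi\mapsto E_r+b^{T_r}\Phi$ are nondecreasing with slope at most one, and the transfer maps of the pieces preserve $[0,\Omega]$. The errors $e_r$ therefore add under composition. Rounding contributes at most $(1-b)\Omega\,\delta2^j=3\kappa\lambda\delta2^j$. The first term of (4) contributes $2\kappa\lambda\delta2^j$. ∎

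The next lemma is the main estimate. A walk may cross seams at every step, yet the error per unit of duration grows only with the rank.

**Lemma 9** *Let a $D$-walk have duration $t\le2^{j^*}$. Let $j=\lceil\log_2t\rceil$, and let $k$ be the rank of $(D,j)$. Then the walk is represented in table $(D,j)$ with error $14\theta kt$.*

**Proof.** We use induction on $k$. A single arc is represented exactly. If $t\ge2$, Lemma 5 cuts the walk into a prefix, a middle and a suffix. We discard empty pieces.

The prefix and suffix are $D$-walks of duration at most $t/2\le2^{j-1}$. The middle is either a single arc, and thus also a $D$-walk of duration at most $2^{j-1}$, or a $D'$-walk of duration at most $2^j$ for a child $D'$. By induction, each piece is represented at its own scale, in a table of rank at most $k-1$. These errors total at most $14\theta(k-1)t$.

Raise each piece to scale $j-1$ in $D$, or to scale $j$ in $D'$, by applying Lemma 8 repeatedly with a chain of length one. For each piece, the added errors form a geometric series with sum less than $2\theta2^j$. One more application of Lemma 8 joins the pieces. The total added error is at most $7\theta2^j\le14\theta t$. ∎

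## 5 Hybrid MDPs and the Cost of Reuse

### 5.1 Answering a Query

Given a query $s$, we declare $s$ a defect, with unchanged data, until the next operation. This takes one revision and cannot increase $V^\varepsilon$. It ensures that $s\in Z$.

**Definition 5** *The* hybrid MDP *has state space $Z\cup\{\bot\}$ and the following actions.*

- *At a terminal that is not open, the actions are those of $\overline M$.*
- *At an open terminal $x$, there is one action for each entry $E(\{x\},\{y\},T)\le2H$ in a table of the root region, with $y\in Z\cup\{\bot\}$. It costs $E(\{x\},\{y\},T)$ and leads to $y$ with discount $b^{\max\{T,1\}}$.*
- *The state $\bot$ is absorbing, with cost $1$ per step.*

This MDP has small size, and all its discount factors are at most $\beta$.

**Lemma 10** *Every stationary policy of the hybrid MDP can be carried out in $\overline M$ at no greater cost. The optimal value of the hybrid MDP is at most $U$.*

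**Proof.** Carry out each entry by its macro from Lemma 7, and act arbitrarily after reaching $\bot$. The true costs and discounts are at most those of the hybrid MDP, and all values are nonnegative. Induction on the number of hybrid decisions gives the first claim.

For the second claim, it suffices to find at each state an action whose Bellman backup of $U$ is at most $U$. At $\bot$ we have $1+\beta H=H$. At a terminal that is not open, take the action that attains $V^\varepsilon$.

At an open terminal $x$, take the walk of Lemma 3. It is a $D$-walk for the root $D$, and the ports containing its ends are singletons. By Lemma 9 and (3), a root entry represents it with error at most
$$14\theta k^*t\le\frac{\varepsilon\ell}{8\Lambda}\,t.$$
Since $U(y)\in[0,\Omega]$, Lemma 3 gives
$$E(\{x\},\{y\},T)+b^{\max\{T,1\}}U(y)\le U(x).$$
In particular this entry is at most $2H$, so it is an available action. ∎

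To solve the hybrid MDP, round its costs and discounted transition probabilities down to $O(\log(|Z|H/\varepsilon))$ bits. This changes the value of each policy by at most $\varepsilon/4$. Linear programming solves the rounded problem in small time. We return its optimal policy $\pi$, and let $\hat V$ be its value at $s$ plus $\varepsilon/4$. By Lemma 10,
$$V^\pi(s)\le\hat V\le U(s)+\varepsilon/2\le V^\varepsilon(s)+2\varepsilon .$$

To run $\pi$, we unfold the stored chains on a stack of depth at most $k^*+1$. Steering paths are traced one edge at a time, and the local policies of Section 3 are recomputed when needed. Every arc takes at least one primitive action, so the work between two actions is small.

### 5.2 Building and Revising the Tables

**Computing one entry.** A state $x$ lies in $N_D$ only if $D$ contains a triangle with a vertex in $B(x,\lambda)$. It therefore belongs to a small number of clusters over the whole hierarchy. During preprocessing we enter every pair of clusters containing $x$ in a search tree, with $x$ as a witness. Membership of a single state in a cluster is read off from its anchor. Intersections of ports can then be tested, and witnesses found, in small time.

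By $(**)$ and the depth condition on entries, every port other than $\{\bot\}$ in a chain for $(I,J,T)$ has depth within $9\lambda2^j$ of $\mathrm{dep}(I)$. Lemma 6 shows that there are only a small number of candidate chains. So (4) is evaluated in small time. Likewise, each port $I$ is the first port of a small number of entries in its table.

**Preprocessing.** Initially $f=0$. The hierarchy, seams and clusters take time $nL^{O(1)}$ to construct, and $\sum_D|N_D|\le nL^{O(1)}$. Filling in the tables in order of rank takes time $nL^{O(1)}$.

**Revision.** Consider a revision at $u$, and put $r_0=KR+3\lambda+K$. The revision can change only

- the arcs whose tails lie in $B(u,r_0)$;
- the terminal status of states in $B(u,r_0)$; and
- the spoiled status of clusters whose spines meet $B(u,r_0)$.

The tables of $D$ are therefore unaffected unless $D$ contains a triangle with a vertex in this ball. At most $3g^2r_0^2(h+1)$ regions do.

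In such a region, a $j$-port that appears or disappears is either a singleton in $B(u,r_0)$, or part of a cluster of level $i_j$ whose spine meets that ball. Its depth is within $r_0+2\lambda2^j$ of $\mathrm{dep}(u)$.

We claim that an entry $E(I,J,T)$ in a table $(D,j)$ of rank $k$ can change, appear or disappear only if
$$|\mathrm{dep}(I)-\mathrm{dep}(u)|\le r_0+11(k+1)\lambda2^j. \tag{5}$$
This holds at scale $0$. At higher scales, the entry depends only on ports and entries within depth $9\lambda2^j$ of $\mathrm{dep}(I)$. Those entries have rank at most $k-1$ and scale at most $j$, so (5) follows by induction on $k$.

By Lemma 6, each affected table has a small number of entries satisfying (5), both before and after the revision. We delete the old ones and compute the new ones in order of rank. This takes small time, and completes the proof of Theorem 1. ∎

## 6 Limits on the Reuse of Macros

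Theorem 1 assumes steerability and has polynomial dependence on $1/\varepsilon$. We now show that it fails if steerability is dropped, or if that dependence is replaced by a polylogarithmic one. These bounds apply to any data structure in the word-RAM model, whether or not it uses macros.

The Orthogonal Vectors (OV) hypothesis, which follows from SETH [15], is the following statement. For every $\alpha>0$ there is a $C$ such that no $O(N^{2-\alpha})$-time algorithm decides whether two sets of $N$ vectors in $\{0,1\}^{\lceil C\log N\rceil}$ contain an orthogonal pair, one from each set.

**Theorem 2** *Assume the OV hypothesis, and fix $p\ge1$ and $\alpha>0$. No data structure with preprocessing time $O(n^p)$ can both revise costs and report optimal values to within $\varepsilon H$ in time $O(n^{1-\alpha})$ per operation. This holds in each of the following settings, without defects.*

*(a) The map is a path, the MDP is $11$-steerable, $H\le n^{C'}$ and $\varepsilon=n^{-C'}$, where $C'$ depends on $p$ and $\alpha$.*

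*(b) The MDP satisfies condition (i) of Definition 1 with $K=3$ but need not satisfy (ii), $H=n$, and $\varepsilon=1/\log^2n$.*

Part (b) carries a lower bound of the type proved in [10] over to planar maps. Part (a) has no counterpart for shortest paths, since graphs of bounded treewidth have efficient exact dynamic distance oracles [1].

**Proof.** Fix $d=O(\log N)$. In each setting we build an MDP with $n=O(Nd)$ states from vectors $a_1,\dots,a_N\in\{0,1\}^d$. For any $q\in\{0,1\}^d$, a further $O(d)$ operations will decide whether $q$ is orthogonal to some $a_i$.

This suffices. Given an OV instance of size $N'$, split its first set into groups of size $N=\lceil N'^{\,1/(2p)}\rceil$, preprocess each group, and test every vector of the second set against every group. Up to logarithmic factors, the total time is $N'^{\,3/2}+N'^{\,2-\alpha/(2p)}$, which contradicts the hypothesis.

*(a)* We encode $q$ in a single cost and decode it by repeated folding. Let
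$$z_0=3^{-d}+\sum_{j=1}^d2q_j3^{-j},\qquad \sigma_j=9^{-j}/4 .$$
Define maps $G_0,G_1$ on $[0,1]$ as follows. Both equal $3z$ on $[0,\frac13]$ and $2-3z$ on $[\frac13,\frac23]$. On $[\frac23,1]$, put $G_0(z)=3z-2$ and $G_1(z)=0$.

Given $a_i$, let $z_j=G_{a_{ij}}(z_{j-1})$. Each step removes one ternary digit, unless $a_{ij}=q_j=1$. In that case the result is $0$, which both maps fix. So $z_d=1$ if $a_i$ is orthogonal to $q$, and $z_d=0$ otherwise.

The MDP has layers $(i,j)$, for $1\le i\le N$ and $0\le j\le d$, in lexicographic order. Each layer has six states $x,y,u,v,u',v'$. By default a state moves at no cost to its namesake in the preceding layer. The exceptions are these.

- In the first layer, $y$ has a free self-loop, $x$ pays $\sigma_0z_0$ and moves to $y$, and $u',v'$ move to $y$.
- In layer $(i,0)$, the states $u$ and $v$ move to $x$ and $y$ of that layer, respectively.
- In layer $(i,j)$ with $j\ge1$, let $[\mu,r]$ be the action that pays $r\sigma_{j-1}$ and moves to the preceding $u$ with probability $\mu$, and to the preceding $v$ otherwise. State $u$ has actions $[1,0]$ and $[\frac13,\frac29]$. State $v$ has action $[\frac23,0]$, together with $[0,\frac49]$ if $a_{ij}=0$, or $[\frac13,\frac29]$ if $a_{ij}=1$.
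- In layer $(i,d)$, with probability $1/i$ the states $u'$ and $v'$ move to $u$ and $v$ of that layer, respectively. Otherwise they follow the default.

Let $V$ be the optimal undiscounted value. For $z\in[0,1]$,
$$\min\{z,\tfrac z3+\tfrac29\}-\min\{\tfrac{2z}3,\tfrac49\}=\tfrac19G_0(z),$$
$$\min\{z,\tfrac z3+\tfrac29\}-\min\{\tfrac{2z}3,\tfrac z3+\tfrac29\}=\tfrac19G_1(z).$$
By induction, $V(u)-V(v)=\sigma_jz_j$ in layer $(i,j)$. In the last layer, $V(u')-V(v')$ therefore equals $\sigma_d/N$ times the number of $a_i$ orthogonal to $q$.

List the states along a path, layer by layer, so that transitions have range at most $11$. Add actions of cost $1$ that move deterministically to either neighbor on the path. The MDP is now $11$-steerable.

Without the added actions, every run costs at most $\frac12$ and is absorbed within $n$ steps. The added actions are thus never optimal, and discounting changes each value by at most $n/H$. Take $H=10nN/\sigma_d$ and $\varepsilon\le\sigma_d/(10NH)$. One revision and two queries then determine $V(u')-V(v')$ to within $2\sigma_d/(5N)$, which decides the test. Since $9^d=N^{O(1)}$, both $H$ and $1/\varepsilon$ can be taken polynomial in $n$.

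*(b)* Take an $N\times d$ grid of states $z_{ij}$. Attach leaves $y_{ij}$ and $o_{ij}$ to $z_{ij}$, and a further leaf $s_i$ to $z_{id}$. The dynamics are as follows.

- The state $z_{1j}$ is absorbing with cost $q_j$ per step. All other costs are zero.
- The state $z_{ij}$ moves to $z_{i-1,j}$ for $i>1$, and $o_{ij}$ is absorbing.
- With probability $1/j$, the state $y_{ij}$ moves to $z_{ij}$ if $a_{ij}=1$, or to $o_{ij}$ if $a_{ij}=0$. Otherwise it moves to $y_{i,j-1}$.
- At $s_i$ the agent chooses between $y_{id}$ and, if $i>1$, $s_{i-1}$.

From $s_N$, the agent selects a vector, and a uniformly random coordinate of it is checked. If some $a_i$ is orthogonal to $q$, then $V^*(s_N)=0$. Otherwise $V^*(s_N)\ge\beta^nH/d\ge H/(4d)$. For large $n$ we have $\varepsilon<1/(8d)$, so $d$ revisions and one query decide the test. ∎

## 7 Conclusions

We have shown that the reuse of macros envisaged in [6] can be made both provably accurate and provably fast for stochastic navigation. Building the macros costs no more than polylogarithmically many sweeps of value iteration. Each later change is handled by repairing a polylogarithmic number of macros and solving a hybrid MDP of polylogarithmic size.

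Two facts make this possible. When slips can be corrected, little is lost by committing to a target for a constant number of steps. And on a planar map, the targets that matter at any one time scale fall into a few groups, even when the peripheries are long. Theorem 2 shows that nearly exact reuse is not available even in a corridor, and that approximate reuse fails without steering.

Several questions remain. The exponents in Theorem 1 are large, and we have not tried to optimize them or to implement the method. Walls added after preprocessing count as defects, so handling an unbounded number of them would require revising the regions as well. We also do not know whether the growth condition on the map can be removed.

## References

[1] I. Abraham, S. Chechik, D. Delling, A. Goldberg and R. Werneck. On dynamic approximate shortest paths for planar graphs with worst-case costs. *SODA*, 2016.

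[2] I. Abraham, S. Chechik and C. Gavoille. Fully dynamic approximate distance oracles for planar graphs via forbidden-set distance labels. *STOC*, 2012.

[3] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[4] M. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton–Jacobi equations. *Mathematics of Computation*, 43, 1984.

[5] A. Filtser, G. Goranci, A. Momeni, N. Patel and M. Probst Gutenberg. Fully dynamic all-pairs min cuts on planar graphs via planar pattern emulators. arXiv:2610.38730, 2026.

[6] M. Hauskrecht, N. Meuleau, L. Kaelbling, T. Dean and C. Boutilier. Hierarchical solution of Markov decision processes using macro-actions. *UAI*, 1998. arXiv:1301.7381.

[7] A. Isaza, C. Szepesvári, V. Bulitko and R. Greiner. Speeding up planning in Markov decision processes via automatically constructed abstractions. *UAI*, 2008.

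[8] T. Lane and L. Kaelbling. Nearly deterministic abstractions of Markov decision processes. *AAAI*, 2002.

[9] R. Lipton and R. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36, 1979.

[10] C. Papadimitriou and B. Peng. The complexity of non-stationary reinforcement learning. arXiv:2307.06877, 2023.

[11] R. Parr. Flexible decomposition algorithms for weakly coupled Markov decision problems. *UAI*, 1998.

[12] R. Sutton, D. Precup and S. Singh. Between MDPs and semi-MDPs: a framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112, 1999.

[13] M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. *Journal of the ACM*, 51, 2004.

[14] K. Watanabe, M. van der Vegt, S. Junges and I. Hasuo. Compositional value iteration with Pareto caching. arXiv:2405.10099, 2024.

[15] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.
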